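# Maintaining EF1 beyond Additive Valuations: Tight Adjustment Bounds for a Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $T$ indivisible goods arrive one at a time, and that their allocation among $n$ agents must be *envy-free up to one item (EF1)* after every arrival. Each reassignment of an old item counts as an adjustment. Yang showed that identical monotone valuations need no adjustments. We show that this does not survive arbitrarily small perturbations.

Fix $n\ge2$ and $\varepsilon\in(0,1)$. For submodular valuations satisfying $|S|-\varepsilon\le v_i(S)\le|S|$ for every bundle $S$, deterministic online algorithms need $\Omega(T^2)$ adjustments. Randomized ones need $\Omega(T^{3/2})$ in expectation against an oblivious adversary. Both bounds are tight: the first trivially, and the second by a polynomial-time randomized algorithm that works for all monotone valuations.

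For envy-freeness up to $k$ items, monotone valuations and fixed $n$, the tight bounds are $\Theta(T^2/k)$ when $T\ge4nk$ and $\Theta(T^{3/2}/k)$ when $T\ge512nk^2$, respectively. Finally, for two agents whose monotone valuations are known in advance, there is a sequence of EF1 allocations with $O(T\log T)$ adjustments.

## 1 Introduction

Indivisible goods cannot always be divided without envy, but they can always be divided so that any envy disappears after the removal of one item. Such EF1 allocations exist for all monotone valuations, by the envy-cycle procedure of Lipton et al. [15].

When items arrive online and decisions are final, EF1 is unattainable [3]. He et al. [12] therefore allow earlier items to be reassigned, and count these adjustments. Starting afresh in each round costs $O(T^2)$. For additive valuations, they prove an $\Omega(T)$ lower bound and give an algorithm with $O(T^{3/2})$ adjustments.

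Yang [19] obtains $O(mT)$ adjustments for additive valuations in which each agent has at most $m$ distinct item values. Yang also considers general monotone valuations, and shows that a greedy rule needs no adjustments if they are identical. Quadratic lower bounds appear in that work only when bundles must be contiguous in the order of arrival.

This leaves out valuations that are neither additive nor identical. One might hope that the positive results extend at least to valuations that are very nearly both. We show that they do not, and determine what is possible instead. No contiguity constraint is imposed in this paper.

### 1.1 Our Contributions

Table 1 lists the bounds. To our knowledge, no superlinear lower bound was previously known for maintaining EF1 without contiguity.

We first consider online algorithms. An arbitrarily small submodular perturbation of the valuation $|S|$ raises the cost from zero to $\Omega(T^2)$ for deterministic algorithms and to $\Omega(T^{3/2})$ for randomized ones, for every fixed $n\ge2$ (Theorem 3.5). For coverage valuations, relaxing EF1 to envy-freeness up to $k$ items (EF$k$) saves only a factor of order $k$ in the ranges of Table 1 (Theorem 3.7). With two agents, the deterministic bound holds even if all items have the same individual value and interact only in pairs (Theorem 3.9).

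The randomized bounds are attained for all monotone valuations (Theorem 3.1). The reason is a static fact: a uniformly random allocation of $t$ items can be made exactly EF1 by moving $O(n\sqrt{t\log n})$ items in expectation (Lemma 3.4).

We then consider *informed* algorithms, which know the whole instance. Yang's contiguous lower bounds use fixed instances, so they apply to such algorithms too. Our online bounds do not: for two agents, $2T\lceil\log_2T\rceil$ adjustments suffice (Theorem 4.1). The proof is topological and does not give an efficient algorithm.

**Table 1.** Adjustments for fixed $n\ge2$. In the last row, the deterministic bound assumes $T\ge4nk$ and the randomized bound assumes $T\ge512nk^2$.

| Fairness | Valuations | Deterministic | Randomized | Informed, $n=2$ |
|---|---|---|---|---|
| EF1 | general identical [19] | $0$ | $0$ | $0$ |
| EF1 | submodular, within $\varepsilon$ of cardinality | $\Theta(T^2)$ | $\Theta(T^{3/2})$ | $O(T\log T)$ |
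| EF1 | coverage or general | $\Theta(T^2)$ | $\Theta(T^{3/2})$ | $\Omega(T)$, $O(T\log T)$ |
| EF$k$ | coverage or general | $\Theta(T^2/k)$ | $\Theta(T^{3/2}/k)$ | $O(T\log T)$ |

### 1.2 Related Work

*Dynamic fair division.* The closest works are [12, 19]. Elkind et al. [7] study EF1 in every round with a known future and no adjustments. Huang and Teh [14] allow any number of adjustments, provided that nobody is made worse off. The recent paper [10] asks how many goods must move to restore EF1 after the valuations are perturbed. In our model, the value of a set of existing items never changes.

*Nonadditive valuations.* Suksompong [18] uses isoperimetry on the hypercube to count the EF1 allocations of two agents. That argument is the closest precursor of Lemma 3.4. Benadè et al. [2] and Manurangsi [16] study envy-freeness for randomly renamed nonadditive valuations, whereas our upper bounds hold for worst-case valuations. Quantiles of the value of a random bundle, which we use as thresholds, were proposed as fair shares by Babichenko et al. [1]. Topological methods give bounds on nonadditive discrepancy in [6, 13]. Section 4 applies such methods recursively over time.

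## 2 Preliminaries

The agents are $1,\dots,n$, where $n\ge2$. Item $g_t$ arrives in round $t$. Write $M_t=\{g_1,\dots,g_t\}$ and $M=M_T$. Each valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. With no further assumption it is called *general*.

A valuation is *submodular* if the marginal value $v(S+g)-v(S)$, for $g\notin S$, does not increase as $S$ grows. It is a *coverage* valuation if each item covers a subset of some nonnegatively weighted universe and $v(S)$ is the total weight covered by $S$. Coverage valuations are submodular.

An allocation of $M_t$ is an ordered partition $A=(A_1,\dots,A_n)$ of $M_t$. A *relabelling* of $A$ permutes its bundles among the agents. The distance $d(A,A')$ is the number of items with different owners in $A$ and $A'$.

**Definition 2.1 (EF$k$).** An allocation $A$ is EF$k$ if for all $i,j$ there is $X\subseteq A_j$ with $|X|\le k$ and $v_i(A_i)\ge v_i(A_j\setminus X)$.

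An EF$k$ algorithm returns an EF$k$ allocation $A^t$ of $M_t$ in every round. The adjustments in round $t$ are the items of $M_{t-1}$ whose owners differ in $A^{t-1}$ and $A^t$.

In round $t$, an *online* algorithm knows $T$ and the values of all subsets of $M_t$. An *informed* algorithm knows all values from the start. A randomized algorithm must be fair for every outcome of its coins. Its cost is the expected number of adjustments on an instance fixed in advance. To bound this cost from below, it suffices to give a random instance on which every deterministic algorithm has large expected cost.

Since EF$k$ depends only on how bundles are ranked, valuations may be rescaled. The following proposition adapts the exponential rescaling of Chambers and Echenique [5].

**Proposition 2.2.** Let $w:2^M\to\mathbb Z$ be strictly increasing under inclusion, with $w(\emptyset)=0$. Then $v(S)=1-(2T)^{-w(S)}$ is a coverage valuation.

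*Proof.* Put $p(U)=\sum_{W\supseteq U}(-1)^{|W\setminus U|}(2T)^{-w(W)}$. Since $w(W)\ge w(U)+|W\setminus U|$,
$$p(U)\ge(2T)^{-w(U)}\Big(2-\big(1+\tfrac1{2T}\big)^T\Big)>0.$$
Möbius inversion gives $\sum_{U\supseteq S}p(U)=(2T)^{-w(S)}$. In particular, the weights sum to $1$, so $v(S)=\sum_{U\not\supseteq S}p(U)$. Take the sets $U$ as the universe, and let $g$ cover those that do not contain $g$. ∎

## 3 Online Setting

### 3.1 Upper Bounds

Algorithm 1 draws a random owner for each item once, and never changes this reference allocation. It returns fair allocations close to the reference, which are then close to each other.

**Algorithm 1: Random Reference Algorithm**

Start with empty allocations $R^0$ and $A^0$. For $t=1,\dots,T$:

1. Draw a uniformly random agent $a_t$. Obtain $R^t$ from $R^{t-1}$ by giving $g_t$ to $a_t$.
2. If $k$ divides $t$, let $A^t$ be an EF1 allocation of $M_t$ nearest to $R^t$.
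3. Otherwise, obtain $A^t$ from $A^{t-1}$ by giving $g_t$ to $a_t$.

**Theorem 3.1.** For general valuations and every $k\ge1$, Algorithm 1 is an EF$k$ algorithm with $O(n\sqrt{\log n}\cdot T^{3/2}/k)$ expected adjustments. Deterministically, $O(T^2/k)$ adjustments suffice.

Appendix A gives a polynomial-time variant for fixed $n$. We need three lemmas. The first runs the envy-cycle procedure with a separate supply of items for each bundle.

**Lemma 3.2.** Suppose that the valuations are strictly increasing. Let $R$ be an allocation of $M_t$, and let $C_j\subseteq R_j$ satisfy $v_i(C_j)\le v_i(R_l)$ for all $i,j,l$. Then some EF1 allocation is within distance $\sum_j|R_j\setminus C_j|$ of a relabelling of $R$.

*Proof.* We use two facts from [15]. The bundles of a partial EF1 allocation can be permuted so that it remains EF1 and some bundle is unenvied. Adding any item to an unenvied bundle preserves EF1.

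Order each $R_j$ with the items of $C_j$ first. Start with empty bundles $P_1,\dots,P_n$, which keep their indices when their owners change. Repeatedly permute the bundles to obtain an unenvied bundle $P_l$. If $P_l=R_l$, stop. Otherwise, add the next item of $R_l$ to $P_l$.

When we stop, the owner $i$ of any bundle $P_j$ has
$$v_i(P_j)\ge v_i(R_l)\ge v_i(C_j).$$
Both $P_j$ and $C_j$ are prefixes of $R_j$, so strict monotonicity gives $P_j\supseteq C_j$. Allocate the remaining items by the usual envy-cycle procedure. The result is EF1. On $\bigcup_jC_j$, it agrees with the relabelling that gives $R_j$ to the final owner of $P_j$. ∎

The next lemma records two standard concentration estimates.

**Lemma 3.3.**

(a) If $R$ is a uniformly random allocation of $M_t$ and $\mathcal S$ is a nonempty set of allocations, then $\mathbb E\,d(R,\mathcal S)\le\sqrt{(t/2)\ln(1/\Pr[R\in\mathcal S])}$.

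(b) Let $S$ contain each item of $M_t$ independently with probability $p\in(0,1)$. Let $\mathcal D$ be a nonempty family closed under taking subsets, and let $f(S)$ be the least number of deletions that bring $S$ into $\mathcal D$. Then $\mathbb Ef\le\sqrt{2pt\ln(1/\Pr[S\in\mathcal D])}$.

*Proof.* For (a), McDiarmid's inequality [17] gives $\Pr[d(R,\mathcal S)=0]\le\exp(-2(\mathbb E\,d(R,\mathcal S))^2/t)$.

For (b), note that $f(S)\le f(S+g)\le f(S)+1$. Expose the items one by one. Each increment of the Doob martingale of $f$ has the form $c(\xi-p)$, where $\xi$ indicates the exposed item and $c\in[0,1]$ is determined by the past. For $\lambda\ge0$,
$$\mathbb Ee^{-\lambda c(\xi-p)}\le\exp\big(p(e^{-\lambda c}-1+\lambda c)\big)\le e^{p\lambda^2/2}.$$
Hence $\Pr[f=0]\,e^{\lambda\mathbb Ef}\le e^{pt\lambda^2/2}$. Take $\lambda=\mathbb Ef/(pt)$. ∎

We use concentration twice: first to find the sets $C_j$, and then to remove the relabelling.

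**Lemma 3.4.** For general valuations, let $\mathcal F$ be the set of EF1 allocations of $M_t$. A uniformly random allocation $R$ satisfies $\mathbb E\,d(R,\mathcal F)=O(n\sqrt{t\log n})$.

*Proof.* Add a sufficiently small multiple of $|S|$ to each valuation. This preserves strict comparisons, so it creates no new EF1 allocations. We may therefore assume that the valuations are strictly increasing.

Each $R_j$ has the distribution $\mu$ that includes every item independently with probability $1/n$. Draw $8n^2$ further independent samples from $\mu$, and let $q_i$ be the least value that agent $i$ assigns to a sample. Define
$$\mathcal D_i=\{S\subseteq M_t:v_i(S)\le q_i\},\qquad\mathcal D=\bigcap_i\mathcal D_i,\qquad\beta=(4n)^{-3}.$$
Let $C_j$ be a largest subset of $R_j$ in $\mathcal D$, and put $r=4n\sqrt{6t\ln(4n)}$. We exclude three events.

1. *Some $i,l$ have $v_i(R_l)<q_i$.* The set $R_l$ and the samples are i.i.d., so $R_l$ is strictly the worst for agent $i$ with probability at most $1/(8n^2+1)$. This event thus has probability at most $1/8$.

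2. *Some $i$ has $\mu(\mathcal D_i)<\beta$.* A sample $S$ satisfies $\mu\{S':v_i(S')\le v_i(S)\}<\beta$ with probability at most $\beta$. A union bound over agents and samples gives $8n^3\beta=1/8$.

3. *Event 2 does not occur, but $\sum_j|R_j\setminus C_j|>r$.* Fix samples for which event 2 does not occur. Families closed under taking subsets are positively correlated under product measures, by Harris's inequality [11]. Hence $\mu(\mathcal D)\ge\beta^n$, and Lemma 3.3(b) gives $\mathbb E|R_j\setminus C_j|\le\sqrt{6t\ln(4n)}$. By Markov's inequality, this event has probability at most $1/4$.

Outside these events, $v_i(C_j)\le q_i\le v_i(R_l)$ for all $i,j,l$. By Lemma 3.2, with probability at least $1/2$ some relabelling of $R$ lies in
$$\mathcal S=\{A:d(A,\mathcal F)\le r\}.$$
For each of the $n!$ permutations, the corresponding relabelling of $R$ is uniformly distributed. Therefore $\Pr[R\in\mathcal S]\ge1/(2\cdot n!)$. Lemma 3.3(a) now yields
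$$\mathbb E\,d(R,\mathcal F)\le r+\sqrt{(t/2)\ln(2\cdot n!)}=O(n\sqrt{t\log n}).\qquad∎$$

*Proof of Theorem 3.1.* Every $A^t$ is an EF1 allocation with at most $k-1$ items added, so it is EF$k$. Adjustments occur only when $k$ divides $t$. Their number is then at most
$$d(A^{t-1},R^{t-1})+d(A^t,R^t)=d(A^{t-k},R^{t-k})+d(A^t,R^t).$$
There are at most $T/k$ such rounds, and Lemma 3.4 bounds the expectation of both terms. For the deterministic claim, fix the agents $a_t$ arbitrarily. Each of these rounds costs at most $T$. ∎

### 3.2 Lower Bounds for EF1

Both exponents in Theorem 3.1 are optimal, even arbitrarily close to the instance in which everyone simply counts items.

**Theorem 3.5.** Fix $n\ge2$ and $\varepsilon\in(0,1)$. For submodular valuations with $|S|-\varepsilon\le v_i(S)\le|S|$ for all $i$ and $S$, every deterministic online EF1 algorithm requires $\Omega(T^2)$ adjustments. Every randomized one requires $\Omega(T^{3/2})$ expected adjustments. The implied constants depend only on $n$.

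For each $c\ge1$ with $cn+1\le T$, let $Q_c=\{g_{cn},g_{cn+1}\}$. After round $cn-1$, the adversary chooses an allocation $Y^c$ of $M_{cn-1}$. The *$c$-label* of a set $S$ is the smallest $j$ that maximizes $|S\cap Y_j^c|$. Define
$$u_{i,c}(S)=\begin{cases}0&\text{if }S\cap Q_c=\emptyset,\\-1&\text{if }S\cap Q_c\ne\emptyset\text{ and }S\text{ has }c\text{-label }i,\\+1&\text{otherwise.}\end{cases}$$
With $\eta=\varepsilon/(2T^2)$, put
$$\psi_i(S)=\sum_c3^{c-T}u_{i,c}(S),\qquad v_i(S)=|S|-\eta\big(|S|^2-\psi_i(S)\big).$$
The choice of $Y^c$ does not affect the values of subsets of $M_{cn-1}$, so it is consistent with everything revealed earlier.

Since $|\psi_i|<1/2$, the marginal value of an item for a set of size $s$ lies in $[1-2\eta(s+1),\,1-2\eta s]$. Marginal values therefore decrease with size and lie in $[1-\varepsilon/T,1]$. Thus the valuations have the stated properties. Larger sets are always strictly better, so the bundle sizes in an EF1 allocation differ by at most one.

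**Lemma 3.6.** Let
$$\gamma_c=\min_{i\ne j}\Big(|A_i^{cn-1}\cap Y_i^c|-|A_i^{cn-1}\cap Y_j^c|\Big).$$
An EF1 algorithm makes at least $\gamma_c-1$ adjustments in rounds $cn$ and $cn+1$ together.

*Proof.* Suppose that it makes at most $\gamma_c-2$, and write $A=A^{cn+1}$. Each adjustment changes each difference in the definition of $\gamma_c$ by at most one. Hence every $A_i$ has $c$-label $i$, and keeps this label after the deletion of any one item.

One agent $j$ holds $c+1$ items, and all others hold $c$. There are two cases.

- Some $i\ne j$ holds an item of $Q_c$. Then $u_{i,c}(A_i)=-1$, while $u_{i,c}(A_j-g)\ge0$ for every $g\in A_j$.
- Agent $j$ holds both items of $Q_c$. Then any $i\ne j$ has $u_{i,c}(A_i)=0$, while $u_{i,c}(A_j-g)=1$ for every $g\in A_j$.

Terms of $\psi_i$ with index above $c$ vanish on subsets of $M_{cn+1}$. In both cases, for every $g\in A_j$,
$$\psi_i(A_j-g)-\psi_i(A_i)\ge3^{-T}\Big(3^c-2\sum_{1\le c'<c}3^{c'}\Big)>0.$$
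The two sets have equal size, so $v_i(A_j-g)>v_i(A_i)$. This contradicts EF1. ∎

*Proof of Theorem 3.5.* The pairs of rounds in Lemma 3.6 are disjoint. Against a deterministic algorithm, choose $Y^c=A^{cn-1}$. Then $\gamma_c=c-1$, and the total cost is at least $\sum_c(c-2)=\Omega(T^2/n^2)$.

For the randomized bound, choose the allocations $Y^c$ independently and uniformly. Condition on $A^{cn-1}$, which is independent of $Y^c$ and has bundles of sizes $c-1$ and $c$. For each $i$, the vector
$$\big(|A_i^{cn-1}\cap Y_i^c|-|A_i^{cn-1}\cap Y_j^c|\big)_{j\ne i}$$
is a sum of $c-1$ or $c$ centered i.i.d. vectors. Their covariance matrix has $2/n$ on the diagonal and $1/n$ elsewhere, so it is nonsingular.

By the central limit theorem, there is $p_n>0$ such that, for all large $c$, all coordinates are at least $\sqrt c$ with probability at least $p_n$. These events are independent for different $i$, because the bundles are disjoint. For all large $c$, rounds $cn$ and $cn+1$ thus cost at least $p_n^n(\sqrt c-1)$ in expectation. Summing over $c$ gives $\Omega(T^{3/2})$. ∎

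### 3.3 Lower Bounds for EF$k$

On the preceding instances, any allocation whose bundle sizes differ by at most one is EF2. A different construction shows that the difficulty persists for weaker fairness notions. It also has a better dependence on $n$.

**Theorem 3.7.** Let $n\ge2$ and $k\ge1$. For coverage valuations, the following hold with absolute implied constants.

(a) If $T\ge4nk$, every deterministic online EF$k$ algorithm requires $\Omega(T^2/(nk))$ adjustments.

(b) If $T\ge512nk^2$, every randomized online EF$k$ algorithm requires $\Omega(T^{3/2}/(k\sqrt n))$ expected adjustments.

Put $\nu=\lfloor T/(2n)\rfloor$, $h=\lfloor n/2\rfloor$ and $P=\lfloor T/(4nk)\rfloor$. The first $n\nu$ items form the *base* $B$. They are followed by $P$ phases, where phase $s$ consists of a set $Q_s$ of $2nk$ items. Any remaining items arrive last.

Just before phase $s$, the adversary chooses a *test*. It consists of a set $Y_s\subseteq B$ and $h$ disjoint ordered pairs $(a,b)$ of agents. Define
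$$u_{i,s}(S)=\begin{cases}|S\cap Y_s|\cdot\mathbf 1[S\cap Q_s\ne\emptyset]&\text{if }i\text{ is the second agent of a pair},\\|S\cap Q_s|&\text{otherwise,}\end{cases}$$
and
$$w_i(S)=|S|+\sum_{s=1}^P(T+1)^su_{i,s}(S).$$
These functions are strictly increasing. Proposition 2.2 turns them into coverage valuations $v_i$ with the same rankings. A test does not affect any value revealed before its phase.

**Lemma 3.8.** Write $x^+=\max\{x,0\}$ and define
$$\Phi_s(A)=\sum_{(a,b)}\big(|A_a\cap Y_s|-|A_b\cap Y_s|-k\big)^+,$$
where the sum is over the pairs of test $s$. Every EF$k$ allocation $A$ at the end of phase $s$ has $\Phi_s(A)=0$.

*Proof.* The numbers $|S|$ and $u_{i,s}(S)$ are the digits of $w_i(S)$ in base $T+1$. For sets of items present at the end of phase $s$, the inequality $v_i(S)\ge v_i(S')$ therefore implies $u_{i,s}(S)\ge u_{i,s}(S')$.

Fix a pair $(a,b)$. The EF$k$ condition for $a$ gives $|A_a\cap Q_s|\ge|A_j\cap Q_s|-k$ for all $j\ne a$. Hence
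$$n|A_a\cap Q_s|\ge2nk-(n-1)k>nk.$$
Thus $A_a$ still meets $Q_s$ after any $k$ deletions. The EF$k$ condition for $b$ now gives
$$|A_b\cap Y_s|\ge u_{b,s}(A_b)\ge|A_a\cap Y_s|-k.\qquad∎$$

*Proof of Theorem 3.7.* Let $A$ be the allocation just before phase $s$. One adjustment changes $\Phi_s$ by at most $2$, so the phase costs at least $\Phi_s(A)/2$.

(a) Let the first agents of the pairs be the $h$ agents with the most base items, and let $Y_s$ consist of their base items. Then $|Y_s|\ge h\nu$. Since $\nu\ge2k$, we get $\Phi_s(A)\ge h(\nu-k)\ge h\nu/2$. The total cost is at least $Ph\nu/4=\Omega(T^2/(nk))$.

(b) Choose the tests independently. In each, pair the agents according to a uniformly random ordering, and let $Y_s$ be an independent uniformly random subset of $B$. Condition on $A$. Put $\nu_i=|A_i\cap B|$ and $Z_i=|A_i\cap Y_s|$.

Consider one pair $(a,b)$, and condition on $a$. Then $Z_b$ is independent of $Z_a$ and has mean $\theta=(n\nu-\nu_a)/(2(n-1))$. The variable $W=Z_a-\theta$ has mean $n(\nu_a-\nu)/(2(n-1))$ and variance $\nu_a/4$. As $\nu_a-\nu$ is an integer,
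$$\mathbb EW^2\ge\frac{\nu_a+(\nu_a-\nu)^2}{4}\ge\frac\nu4.$$
Since $W$ is a constant plus a sum of independent fair $\pm\frac12$ variables, $\mathbb EW^4\le3(\mathbb EW^2)^2$. The inequalities of Jensen and Hölder give
$$\mathbb E|Z_a-Z_b|\ge\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\sqrt{\nu/12}\ge\frac{\sqrt\nu}4.$$

Now average over $a$. The pairs $(a,b)$ and $(b,a)$ have the same distribution, so $\mathbb E(Z_a-Z_b)^+\ge\sqrt\nu/8$. Since $\nu\ge256k^2$,
$$\mathbb E\Phi_s(A)\ge h(\sqrt\nu/8-k)\ge h\sqrt\nu/16.$$
The total expected cost is at least $Ph\sqrt\nu/32=\Omega(T^{3/2}/(k\sqrt n))$. ∎

Both constructions so far use exponentially separated scales. For two agents, the deterministic bound needs only small integers and pairwise interactions. Call a valuation *graphical* if
$$v(S)=T|S|-e(S),$$
where $e(S)$ counts the edges inside $S$ of a simple graph on $M$. Every single item is worth $T$, so Yang's parameter $m$ equals $1$. Graphical valuations are coverage valuations: after adding loops until every item meets exactly $T$ edges, $v(S)$ counts the edges that meet $S$.

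**Theorem 3.9.** For two agents with graphical valuations and $T\ge128k$, every deterministic online EF$k$ algorithm requires $\Omega(T^2/k)$ adjustments.

*Proof.* Let $G_i$ be agent $i$'s graph on the items present, and put $\Delta(g)=\deg_{G_1}(g)-\deg_{G_2}(g)$. Marginal values are at most $T$, so EF$k$ implies
$$v_1(A_2)-v_1(A_1)\le kT,\qquad v_2(A_1)-v_2(A_2)\le kT.\tag{1}$$
In any graph, $2(e(A_1)-e(A_2))=\sum_{g\in A_1}\deg g-\sum_{g\in A_2}\deg g$. Adding the inequalities in (1) therefore gives
$$\sum_{g\in A_1}\Delta(g)-\sum_{g\in A_2}\Delta(g)\le4kT.\tag{2}$$
Moreover, $T|S|/2\le v_i(S)\le T|S|$. By (1), in any round $t\ge T/2$ each agent holds at least $(t-2k)/3\ge T/8$ items.

Begin with $\lceil T/2\rceil$ items and no edges. Then run $\lfloor T/(128k)\rfloor$ phases, each starting with $\Delta\equiv0$. At the start of a phase, choose $Y_i\subseteq A_i$ of size $y=\lceil T/8\rceil$. Release $32k$ items, each adjacent to all of $Y_1$ in $G_1$ and to all of $Y_2$ in $G_2$.

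Now $\Delta$ equals $32k$ on $Y_1$, $-32k$ on $Y_2$, and zero elsewhere. If $z$ items of $Y_1\cup Y_2$ have a different owner than at the start of the phase, (2) reads $32k(2y-2z)\le4kT$. Hence $z\ge T/16$.

Finish the phase with $32k$ items for which the roles of $Y_1$ and $Y_2$ are exchanged. This restores $\Delta\equiv0$. Every phase costs at least $T/16$, which proves the bound. ∎

## 4 Informed Setting with Two Agents

Two additive agents need no adjustments when the future is known [12]. For general valuations, we determine the cost up to a logarithmic factor.

### 4.1 Upper Bound

**Theorem 4.1.** For two agents with general valuations, there is an informed EF1 algorithm with at most $2T\lceil\log_2T\rceil$ adjustments.

We will assign to each interval of rounds a subcube of allocations whose dimension is at most twice the interval's length. Subintervals receive nested subcubes.

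We use the cohomological index [9]. Let $X$ be a finite cell complex with a free involution that permutes its cells. Let $\omega\in H^1(X/\mathbb Z_2;\mathbb F_2)$ be the class of the double cover. Define $\operatorname{ind}X$ as the least $d\ge0$ with $\omega^d=0$. The following properties are standard.

1. The antipodal sphere satisfies $\operatorname{ind}S^d=d+1$.
2. An equivariant continuous map $X\to Y$ implies $\operatorname{ind}X\le\operatorname{ind}Y$.
3. Invariant subcomplexes satisfy $\operatorname{ind}(X\cup Y)\le\operatorname{ind}X+\operatorname{ind}Y$.
4. If the $d$-skeleton of $X$ has index at most $d$, then so does $X$. Indeed, restriction to the $d$-skeleton is injective on $H^d$.

Let $K$ be the boundary complex of $[-1,1]^{2T+1}$, with the involution $x\mapsto-x$. Its index is $2T+1$. A vertex $x$ gives $g_s$ to agent 1 if $x_s=1$, and to agent 2 otherwise. Coordinates beyond $T$ are unused. Call $x$ *$t$-fair* if the resulting allocation of $M_t$ is EF1.

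Split the interval of rounds $\{1,\dots,T\}$ recursively into halves whose sizes differ by at most one. For each resulting interval $J$, define the *$J$-good* faces of $K$ as follows.

- A face is $\{t\}$-good if it contains both a $t$-fair vertex and the negative of a $t$-fair vertex.
- If $J$ has halves $J'$ and $J''$, a face is $J$-good if it contains a face of dimension at most $2|J|$, possibly itself, that is both $J'$-good and $J''$-good.

Goodness is preserved by negation and by passing to larger faces. Hence the faces that are not $J$-good form an invariant subcomplex $K_J$.

**Lemma 4.2.** Every interval $J$ in the recursion satisfies $\operatorname{ind}K_J\le2|J|$.

*Proof.* First let $J=\{t\}$. Label a face of $K_J$ with $+2$ if it contains a $t$-fair vertex, and with $-2$ if it contains the negative of one. No face of $K_J$ gets both labels.

Consider an unlabelled face. At none of its vertices can agent 1's EF1 condition hold for both assignments of the two bundles of $M_t$. Otherwise, letting agent 2 choose would make that vertex or its negative $t$-fair. In particular, agent 1 is never indifferent between the two bundles.

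We claim that agent 1 prefers the same side at all vertices of this face. This is the lumpy-tie argument of [4]. If the claim fails, the preference switches along an edge, whose endpoints give allocations $(S+g,S')$ and $(S,S'+g)$. By monotonicity, the switch must take the form
$$v_1(S+g)>v_1(S'),\qquad v_1(S'+g)>v_1(S).$$
By symmetry, assume $v_1(S)\le v_1(S')$. Then agent 1's EF1 condition holds with either bundle of $(S+g,S')$, a contradiction.

Label the face $+1$ if agent 1 prefers the first bundle throughout it, and $-1$ otherwise. Opposite faces now have opposite labels, and nested faces never do. Send the barycenter of a face labelled $\pm j$ to $\pm e_j\in\mathbb R^2$, and extend linearly over the barycentric subdivision. This is an equivariant map to the boundary of a square. Hence $\operatorname{ind}K_J\le2$.

Now let $J$ have halves $J'$ and $J''$, and put $d=2|J|$. By definition, the $d$-skeleton of $K_J$ lies in $K_{J'}\cup K_{J''}$. By induction and properties 2 and 3, its index is at most $2|J'|+2|J''|=d$. Property 4 completes the proof. ∎

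*Proof of Theorem 4.1.* Since $\operatorname{ind}K>2T$, Lemma 4.2 shows that some face is $\{1,\dots,T\}$-good.

We claim that every $J$-good face contains a sequence $(x^t)_{t\in J}$, with $x^t$ a $t$-fair vertex, whose consecutive Hamming distances sum to at most $2|J|\lceil\log_2|J|\rceil$. This is immediate for $|J|=1$.

Otherwise, pass to a face of dimension at most $2|J|$ that is good for both halves. By induction, it contains sequences for the two halves with total length at most $2|J|(\lceil\log_2|J|\rceil-1)$. Concatenating them adds at most $2|J|$, which proves the claim. The algorithm applies the claim to the whole interval and, in round $t$, allocates $M_t$ according to $x^t$. ∎

### 4.2 Lower Bound

**Theorem 4.3.** For two agents with coverage valuations, every informed EF1 algorithm requires $\Omega(T)$ adjustments.

*Proof.* Use the construction for Theorem 3.7 with $n=2$ and $k=1$, and fix three base items. Cycle through six tests, in which $Y_s$ is a two-element subset of these items and the ordered pair is $(1,2)$ or $(2,1)$.

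In any allocation, some agent holds two of the three items, so $\Phi_s>0$ for one of the six tests. By Lemma 3.8, every six consecutive phases contain an adjustment. There are $\lfloor T/8\rfloor$ phases. ∎

## 5 Conclusion and Future Work

For a fixed number of agents with general valuations, maintaining EF1 online costs $\Theta(T^2)$ adjustments deterministically and $\Theta(T^{3/2})$ with randomization. The following questions remain open.

- What is the right dependence on $n$? For large $T$, the randomized cost lies between $\Omega(T^{3/2}/\sqrt n)$ and $O(n\sqrt{\log n}\cdot T^{3/2})$.
- Is the logarithm in Theorem 4.1 necessary? Can informed algorithms beat $T^{3/2}$ for three or more agents?
- Do superlinear lower bounds hold for matroid rank or gross substitutes valuations?

## Appendix A: Efficient Implementation

**Theorem A.1.** For fixed $n$ and general valuations given by value queries, there is a polynomial-time randomized online EF$k$ algorithm with $O(T^{3/2}/k)$ expected adjustments.

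We replace Lemma 3.3 by the following algorithmic version.

**Lemma A.2 (Theorem 1.1 in [8]).** Suppose that we can sample a product distribution on $t$ coordinates and test membership in a set $\mathcal S$ of probability at least $\alpha$. There is an algorithm running in time $\operatorname{poly}(t/(\alpha\delta))$ with the following guarantee. With probability at least $1-\delta$ over a random input point and its own coins, it finds a point of $\mathcal S$ within Hamming distance $O(\sqrt{t\ln(1/(\alpha\delta))})$ of the input.

*Proof of Theorem A.1.* It suffices to replace step 2 of Algorithm 1 by a procedure that always finds an EF1 allocation, at expected distance $O(\sqrt t)$ from $R^t$. Constants below depend on $n$. Breaking ties between bundles by size simulates the perturbation in Lemma 3.4. Every call to Lemma A.2 is stopped at its time bound, and its output is checked.

Define a procedure $\Pi(R;\rho)$ with random seed $\rho$. It samples the thresholds $q_i$ as in Lemma 3.4. It then applies Lemma A.2 to each $R_j$, with target $\mathcal D$, $\alpha=\beta^n$ and $\delta=1/(4n)$. Let $C_j$ be the output intersected with $R_j$, or the empty set if the call fails. Finally, $\Pi$ runs the procedure of Lemma 3.2, which returns an EF1 allocation in any case.

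The analysis of Lemma 3.4 applies, with the failure of one of these calls in place of event 3. So there is $r=O(\sqrt t)$ such that, with probability at least $1/2$ over uniform $R$ and $\rho$, the output is within distance $r$ of a relabelling of $R$. Consequently, a random seed has probability at least $1/3$ of succeeding on at least a quarter of all $R$.

Let $\mathcal S_\rho$ consist of the allocations $R'$ for which $d(R',\Pi(R;\rho))\le r$ for some relabelling $R$ of $R'$. Membership can be tested by $n!$ runs of $\Pi$, and a positive test supplies an EF1 allocation within distance $r$. If $\rho$ succeeds on a quarter of all $R$, then $\mathcal S_\rho$ has probability at least $1/(4\cdot n!)$.

Let $\mathcal S$ be the union of $\mathcal S_\rho$ over $O(\log t)$ seeds, drawn independently of each other and of $R^t$. With probability at least $1-1/t$ over the seeds, $\mathcal S$ has probability at least $1/(4\cdot n!)$.

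Apply Lemma A.2 to $R^t$ and $\mathcal S$ with $\alpha=1/(4\cdot n!)$ and $\delta=2^{-j}$, for each $j=1,\dots,\lceil\log_2t\rceil$. Among the EF1 allocations supplied by the resulting points, return the one nearest to $R^t$. If there is none, return the output of the envy-cycle procedure.

When $\mathcal S$ has the stated probability, the distance exceeds $r+O(\sqrt{tj})$ with probability at most $2^{-j}$, for each such $j$. The distance never exceeds $t$. Its expectation is therefore $O(\sqrt t)$. ∎
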